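# A short proof that sliced hyperspaces and spaces of probability measures on rooted ℝ-trees are ℝ-trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a rooted ℝ-tree, consider the nonempty compact sets, or the compactly supported probability measures, that lie on a sphere centered at the root. Lozinska, Savchenko and Zarichnyi showed that each of these two families is an ℝ-tree, for the Hausdorff metric and for a metric defined by projection toward the root respectively. They also showed that both trees are complete if the original one is. We give one short argument that covers sets and measures together.

**Keywords** ℝ-tree · hyperspace · probability measure · Gromov product

**Mathematics Subject Classification** 54B20 · 54E50 · 54F50 · 60B05

## 1 Introduction

The notion of ℝ-tree goes back to Tits [10]. Its uses in geometry and group theory are surveyed in [1], its equivalent definitions in [5], and its relation to ultrametric spaces is the subject of [4].

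This note reproves the main results of the article [7] on ℝ-trees, namely its Theorems 1 and 2 for measures and its Corollaries 2 and 3 for compact sets. The unrelated articles in the same journal issue are not considered.

The proof in [7] shows that the levels of the new space are ultrametric, hence zero-dimensional. It then describes how the height varies along an arc, excludes embedded circles, and applies a topological characterization of ℝ-trees. For measures, the metric on a level is identified with the ultrametric of [3, 11], and the remaining steps are left to analogy. The limit of a Cauchy sequence of measures is defined on balls and then extended to a measure.

None of these steps is needed here. We work with the last height at which two sets, or two measures, have the same projection. Transitivity of equality gives an inequality for this height, which yields both the triangle inequality and the uniqueness of arcs. The limit of a Cauchy sequence is obtained as a weak cluster point. The only external theorem used is that the nonempty closed subsets of a compact metric space form a compact metrizable space, and so do its probability measures.

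The ingredients have precedents. Tree metrics defined by a moment of separation appear in the work of Mayer, Nikiel and Oversteegen [8] and of Dyubina and Polterovich [2], and formula (3) below comes from [7]. Our argument about arcs is a version of the standard one for 0-hyperbolic spaces; compare [5, Sections 3, 4 and 6]. The stabilization of a Cauchy sequence below its limiting height is used in [2, Lemma 2.1.2]. Deducing completeness from weak compactness is the classical method of Prokhorov [9].

**Definition 1.** A metric space $(X,d)$ is an *ℝ-tree* if any two distinct points $x,y$ are the endpoints of exactly one arc $[x,y]$, and this arc is isometric to a real interval. We put $[x,x]=\{x\}$. A *rooted* ℝ-tree has a distinguished point $x_0$.

This is one of the equivalent definitions recalled in [7]. Fix a rooted ℝ-tree $(X,d,x_0)$, and write $|x|=d(x,x_0)$ and $X_t=\{x\in X : |x|=t\}$. For $s\ge0$, let $\pi_s x$ be the point of $[x_0,x]$ of height $\min\{s,|x|\}$. Then

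$$\pi_s\pi_t=\pi_{\min\{s,t\}},\qquad d(\pi_sx,\pi_tx)\le|s-t|. \tag{1}$$

**Lemma 1.** *Each map $\pi_s$ is nonexpanding. If $0\le s\le\min\{|x|,|y|\}$, then*

$$\pi_sx=\pi_sy\iff d(x,y)\le|x|+|y|-2s. \tag{2}$$

*Proof.* By uniqueness of arcs, $[x_0,x]\cap[x_0,y]=[x_0,w]$ for some $w$, and $[x,y]=[x,w]\cup[w,y]$. Hence

$$d(x,y)=(|x|-|w|)+(|y|-|w|).$$

Both sides of (2) therefore say that $s\le|w|$. Applying $\pi_s$ to $x$ and $y$ replaces each of $|x|,|y|,|w|$ by its minimum with $s$, which increases neither bracket. ∎

## 2 Hyperspaces

Let $\exp X$ be the space of nonempty compact subsets of $X$ with the Hausdorff metric $d_H$. The *sliced hyperspace* is its subspace

$$\widetilde{\exp}\,X=\{A\in\exp X : A\subset X_t\text{ for some }t\ge0\}.$$

We write $|A|=t$ if $A\subset X_t$. The definition in [7] is printed with $t>0$, but the root $\{x_0\}$ has to be included: without it the space is disconnected for $X=\mathbb R$.

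**Lemma 2.** *For all $A,B\in\widetilde{\exp}\,X$,*

$$d_H(A,B)=\inf\{|A|+|B|-2s : 0\le s\le\min\{|A|,|B|\},\ \pi_sA=\pi_sB\}.$$

*Proof.* All distances from points of $A$ to points of $B$ lie between $\big||A|-|B|\big|$ and $|A|+|B|$. So $d_H(A,B)=|A|+|B|-2s$ for some $s\in[0,\min\{|A|,|B|\}]$.

For any $s$ in this interval, (2) shows that $\pi_sA=\pi_sB$ exactly when every point of either set is within $|A|+|B|-2s$ of a point of the other. For compact sets this means $d_H(A,B)\le|A|+|B|-2s$. ∎

## 3 Probability measures and the main theorems

Let $P(X)$ be the space of compactly supported Borel probability measures on $X$, with the topology of weak convergence.

From now on $F$ denotes either $\exp$ or $P$. For a compact set $a$, we put $\operatorname{supp}a=a$. Convergence in $F(X)$ means Hausdorff convergence for sets and weak convergence for measures. In both cases limits are unique, and we have two standard facts.

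* A continuous map $f:X\to Z$ of metric spaces induces a continuous map $F(X)\to F(Z)$, $a\mapsto fa$, by taking images of sets or measures. This respects composition, and $\operatorname{supp}(fa)=f(\operatorname{supp}a)$.
* If $K$ is a compact metric space, then $F(K)$ is compact and metrizable [6, Theorems 4.26 and 17.22].

Let $\tilde F(X)$ consist of all $a\in F(X)$ with $\operatorname{supp}a\subset X_t$ for some $t\ge0$, and write $|a|=t$. Its only element of height $0$ is $o=\{x_0\}$ or $o=\delta_{x_0}$. Put

$$\tilde d(a,b)=\inf\{|a|+|b|-2s : 0\le s\le\min\{|a|,|b|\},\ \pi_sa=\pi_sb\}. \tag{3}$$

For measures this is the definition of the distance in [7]. For sets it is the Hausdorff metric, by Lemma 2.

**Theorem 1.** *For every rooted ℝ-tree $X$ and $F\in\{\exp,P\}$, the function $\tilde d$ is a metric and $(\tilde F(X),\tilde d,o)$ is a rooted ℝ-tree.*

*Proof.* By the first part of (1), the values of $s$ admitted in (3) form an interval containing $0$. By the second part, together with dominated convergence in the case of measures, the map $s\mapsto\pi_sa\in F(X)$ is continuous. So the interval is closed. Denote it by $[0,(a|b)]$. Then

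$$\tilde d(a,b)=|a|+|b|-2(a|b),$$

and transitivity of equality gives

$$(a|c)\ge\min\{(a|b),(b|c)\}. \tag{4}$$

*The metric.* Clearly $\tilde d$ is symmetric, nonnegative and zero on the diagonal. If $\tilde d(a,b)=0$, then $|a|=|b|=(a|b)$, so $a=\pi_{|a|}a=\pi_{|b|}b=b$. Of the two numbers $(a|b)$ and $(b|c)$, the smaller is at most $(a|c)$ and the larger is at most $|b|$. Thus $(a|b)+(b|c)\le(a|c)+|b|$, which is the triangle inequality. Since $|a|=\tilde d(a,o)$, the function $(\cdot|\cdot)$ is the Gromov product at $o$ and is $\tilde d$-continuous.

*Segments.* Let $a\ne b$ and $m=(a|b)$. By (1), we have $(\pi_sa|\pi_tb)=\min\{s,t,m\}$, and likewise $(\pi_sa|\pi_ta)=\min\{s,t,|a|\}$. Hence

$$I=\{\pi_sa : m\le s\le|a|\}\cup\{\pi_tb : m\le t\le|b|\}$$

is isometric to an interval, by $\pi_sa\mapsto m-s$ and $\pi_tb\mapsto t-m$. Its endpoints are $a$ and $b$.

*Uniqueness of arcs.* Let $\gamma:[0,1]\to(\tilde F(X),\tilde d)$ be an arc from $a$ to $b$, and let $m\le s<|a|$. The continuous function $u\mapsto(a|\gamma(u))$ goes from $|a|$ to $m$. Let $\tau>0$ be the first time it equals $s$, and put $c=\gamma(\tau)$.

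For $u<\tau$ we have $(a|\gamma(u))>s=(a|c)$, so (4) forces $(\gamma(u)|c)\le s$. Letting $u\uparrow\tau$ gives $|c|=(c|c)\le s$, and therefore $c=\pi_sc=\pi_sa$.

So the arc contains the first half of $I$, and by symmetry the second. A connected subset of an arc containing both endpoints is the whole arc. Hence the arc equals $I$. ∎

**Theorem 2.** *If the rooted ℝ-tree $X$ is complete, then $(\tilde F(X),\tilde d)$ is complete for $F\in\{\exp,P\}$.*

*Proof.* Let $(a_n)$ be a Cauchy sequence. The heights $|a_n|=\tilde d(a_n,o)$ converge to some $t$, and so $(a_n|a_k)\to t$ as $n,k\to\infty$. Given $\varepsilon>0$, put $s=\max\{t-\varepsilon,0\}$. Then there is $N$ such that

$$s\le|a_n|\le t+\varepsilon\quad\text{and}\quad\pi_sa_n=\pi_sa_N\qquad\text{for all }n\ge N. \tag{5}$$

For $n\ge N$, each $x\in\operatorname{supp}a_n$ is within $2\varepsilon$ of the point $\pi_sx$ of the fixed compact set $\operatorname{supp}(\pi_sa_N)$. The finitely many earlier supports are compact too. As $\varepsilon$ is arbitrary, $\bigcup_n\operatorname{supp}a_n$ is totally bounded. Its closure $K$ is compact because $X$ is complete.

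Fix a limit $a\in F(K)$ of a subsequence of $(a_n)$. The image of $a_n$ under the continuous map $x\mapsto|x|$ is concentrated at $|a_n|$, so the image of $a$ is concentrated at $t$. Thus $a\in\tilde F(X)$ and $|a|=t$.

For any $\varepsilon,s,N$ as in (5), continuity of $\pi_s$ gives $\pi_sa=\pi_sa_N=\pi_sa_n$ for all $n\ge N$. By (3),

$$\tilde d(a_n,a)\le|a_n|+t-2s\le3\varepsilon\qquad(n\ge N).$$

Hence $\tilde d(a_n,a)\to0$. ∎

**Remark.** Using projections also avoids a difficulty in the proof of [7, Theorem 2]. That proof asserts that, along a Cauchy sequence, the mass of a ball centered on the limiting support is eventually constant. This can fail when the heights vary. Take $X=\mathbb R$ rooted at $0$, and let

$$\mu_n=\tfrac12(\delta_{t_n}+\delta_{-t_n}),\qquad t_n=1+\frac{(-1)^n}{n+1}.$$

Then $\tilde d(\mu_n,\mu_k)=|t_n-t_k|$, but the mass of the ball of radius $2$ about $1$ alternates between $1$ and $\frac12$.

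## 4 An open problem

A nonempty subset of $\tilde F(X)$ that is invariant under all the maps $\pi_s$ contains the segment $I$ between any two of its points, so it is an ℝ-tree. It need not be complete, even when $X$ is. For example, take a binary tree whose edges in generation $n\ge1$ have length $2^{-n}$, and let $X$ be its completion. The finite sets $X_s$, $s<1$, converge to the Cantor set $X_1$ as $s\uparrow1$. So the finite members of $\widetilde{\exp}\,X$ form an incomplete tree. We leave the following question unanswered.

**Question 1.** For which subfunctors $G$ of $\exp$ or $P$ is the sliced space $\tilde G(X)$ complete for every complete rooted ℝ-tree $X$?
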